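# Joint Causal Minimality Is Undecidable for Strictly Positive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which pairs of directed acyclic graphs can both be causally minimal for one strictly positive distribution. A necessary graphical condition of Peters et al. (2014) is their main tool for extending the identifiability of additive noise models from two variables to many. Under faithfulness, the complete answer is Markov equivalence. We show that under causal minimality the problem is undecidable, both on finite state spaces and for smooth densities. In both settings it is also undecidable whether the Markov properties of two graphs imply a given independence. The same holds for implications between independence statements with at most three variables each. Earlier undecidability results rely on deterministic relations between variables. Ours use small perturbations of independent variables.

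## 1. Introduction

An identifiability proof in causal inference usually starts from two graphs that explain the same distribution. One first determines how the graphs can differ. One then uses a restriction on the model, such as additive noise, to exclude that difference. The first step does not depend on the model class, so any improvement of it benefits all classes at once.

Peters et al. (2014) carry out this step assuming only causal minimality and a strictly positive density. They show that the two graphs must disagree on the direction of an edge in a particular way. In this work we ask for the complete set of constraints: which pairs of graphs actually occur? We prove that no algorithm can answer this question.

Sections 1.1 and 1.2 fix notation and state the problem, and Section 2 reviews related results. Section 3 contains the main theorems and the constructions behind them. Section 4 describes consequences for algorithms. Proofs are collected in Appendix A.

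The closest earlier result is due to Li (2024), who shows that the independences implied by two graphs are undecidable when zero probabilities are allowed. We also borrow two techniques. The encoding of machines by equations, with finite nilpotent solutions, follows Post (1947) and Gurevich and Lewis (1984). Perturbing the uniform distribution through hidden common causes is the method of Evans (2018). To our knowledge, Theorems 5 and 6 and Corollaries 10 and 13 are new.

### 1.1 Directed Acyclic Graphs

We identify the nodes of a directed acyclic graph (DAG) with random variables and write $\perp$ for independence. A **source** is a node without parents. A **subgraph** has the same nodes and a subset of the edges. A distribution is **Markov** with respect to a DAG $\mathcal G$ if every $d$-separation in $\mathcal G$ is a conditional independence, and **faithful** if the converse holds. We call $\mathcal G$ **causally minimal** for a distribution that is Markov with respect to $\mathcal G$ and to none of its proper subgraphs.

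We use the semi-graphoid rules and the following facts (Lauritzen et al., 1990).

- Fix a topological order. A distribution is Markov if and only if each node is independent of its earlier non-parents given its parents. We call these the *ordered Markov statements*.
- A distribution with a density is Markov if and only if the density factorizes along the graph.
- A $d$-separation depends only on the graph induced on the nodes involved and their ancestors.

### 1.2 Compatible Pairs of Graphs

Let $\mathcal P_{\rm fin}$ be the class of strictly positive distributions on products of finite sets of arbitrary size. Let $\mathcal P_{\rm sm}$ be the class of distributions of real-valued variables with a strictly positive $C^\infty$ Lebesgue density.

**Definition 1** Two DAGs on the same nodes are *compatible in a class $\mathcal P$* if both are causally minimal for some distribution in $\mathcal P$.

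**Proposition 2 (Peters et al., 2014, Proposition 28(i) of the arXiv version)** *Let $\mathcal G\ne\mathcal G'$ be compatible in the class of distributions with strictly positive densities. Then there are nodes with $i\to j$ in $\mathcal G$ and $j\to i$ in $\mathcal G'$ such that*
$$(\mathbf{PA}^{\mathcal G}_j\setminus\{i\})\cup(\mathbf{PA}^{\mathcal G'}_i\setminus\{j\})$$
*contains no $\mathcal G$-descendant of $j$ and no $\mathcal G'$-descendant of $i$.*

Compatibility is weaker than Markov equivalence and stronger than this condition.

**Example 3** (i) Any two DAGs with the same skeleton are compatible in $\mathcal P_{\rm fin}$. Independently for each edge, draw two dependent bits with a strictly positive distribution and give one to each endpoint. The result factorizes along every acyclic orientation, and adjacent nodes are dependent given any other nodes.

(ii) On three nodes, let $\mathcal G$ have the single edge $1\to2$ and let $\mathcal G'$ be $1\leftarrow2\to3$. The condition of Proposition 2 holds. The graphs are not compatible, because the Markov property of $\mathcal G$ makes the edge $2\to3$ superfluous.

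**Problem 4** Given two DAGs, decide whether they are compatible.

## 2. Related Results

### 2.1 Comparing Two Graphs: Faithfulness

Some distribution is Markov and faithful with respect to two DAGs if and only if they have the same skeleton and the same immoralities (Verma and Pearl, 1991). Such DAGs are connected by covered edge reversals (Chickering, 1995). If faithfulness is required for just one graph, all independences can be read off that graph, and the problem remains decidable. Raskutti and Uhler (2018) and Lam (2023) compare causal minimality with other assumptions weaker than faithfulness.

### 2.2 Deciding Implications: Distributions with Zeros

Conditional independence has no finite complete axiomatization (Studený, 1992). Li (2023) and Kühne and Yashfe (2022) prove that its implication problem is undecidable for discrete variables. Li (2024) extends this to premises given by two DAGs.

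These proofs encode algebraic structure through functional dependences and exact copies of variables. Strict positivity excludes both devices. It also makes further implications valid, such as the intersection property on which Proposition 2 rests. The results therefore do not transfer to our setting.

### 2.3 Deciding Implications: Parametric Families

For scalar Gaussian variables, or for finite state spaces of fixed size, an independence is a system of polynomial equations in finitely many parameters. Implication and compatibility are then decidable (Tarski, 1951). Boege (2022) studies the complexity of the Gaussian implication problem. This argument does not cover $\mathcal P_{\rm fin}$ or $\mathcal P_{\rm sm}$.

## 3. Undecidability of Compatibility

Our main result answers Problem 4.

**Theorem 5** *Let $\mathcal P$ be any class of distributions that contains $\mathcal P_{\rm fin}$ or $\mathcal P_{\rm sm}$. Then compatibility in $\mathcal P$ is undecidable.*

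**Proof** See Appendix A.1. ∎

We consider Turing machines that start on an empty tape and accept, reject or run forever. No algorithm that always halts can separate the accepting machines from the rejecting ones. Otherwise, by the recursion theorem, some machine could run that algorithm on itself and do the opposite. Theorem 5 follows from this fact and the next result.

**Theorem 6** *From a Turing machine $M$ one can compute DAGs $\mathcal G,\mathcal G'$ on the same nodes, and nodes $a,b$, with the following properties. In $\mathcal G$, the node $a$ is a source and the only parent of $b$.*

*(i) If $M$ accepts, every distribution that is Markov with respect to both graphs satisfies $a\perp b$.*

*(ii) If $M$ rejects, each of $\mathcal P_{\rm fin}$ and $\mathcal P_{\rm sm}$ contains a distribution that is Markov with respect to both graphs and has $a\not\perp b$.*

**Proof** See Appendix A.5. ∎

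In particular, for every class in Theorem 5 it is undecidable whether two DAGs imply a given independence. The rest of this section develops the construction.

### 3.1 Independence Statements as Matrix Equations

For an arbitrary distribution, let $P_{vw}$ be the operator $g\mapsto\mathbf E[g(X_w)\mid X_v]$ on centered square-integrable functions of $X_w$. Then
$$v\perp u\mid w\ \Longrightarrow\ P_{vu}=P_{vw}P_{wu},\qquad\qquad v\perp u\iff P_{vu}=0. \tag{1}$$
We will see that, conversely, small matrices satisfying such equations come from strictly positive distributions. We need this for the following lists of statements.

**Definition 7** A *two-sided system* has four disjoint sets of nodes. The left side consists of *cells* $\mathbf C$ and *controls* $\mathbf K$. The right side consists of cells $\mathbf C'$ and controls $\mathbf L$. The system is a finite set of statements $k\perp u\mid\mathbf Z$ such that

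- $k$ is a control on either side, and $\mathbf Z$ is empty or a single node $w\neq u$;
- $\{u\}\cup\mathbf Z$ lies on the side opposite to $k$ and contains a cell;
- no two statements involve the same set of nodes.

A *matrix solution* consists of real $d\times d$ matrices $A_{vw}=A_{wv}^\top$ for $v\neq w$. We require $A_{vw}=0$ for two controls on the same side. For each statement we require $A_{ku}=A_{kw}A_{wu}$ if $\mathbf Z=\{w\}$, and $A_{ku}=0$ if $\mathbf Z=\emptyset$.

We treat the finite and smooth cases together. Let $\Omega$ be the circle $\mathbb R/2\pi\mathbb Z$ or its subgroup of odd order $n>2d$. Densities are taken with respect to the uniform distribution. Let $\Phi$ be the standard normal distribution function. The substitution $x=2\pi\Phi(t)$ in each coordinate turns a positive smooth density on a torus into a member of $\mathcal P_{\rm sm}$ with the same independences.

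The functions $\phi_j(x)=\sqrt2\cos(jx)$, $j=1,\dots,d$, are centered and orthonormal on $\Omega$. Write $\phi=(\phi_1,\dots,\phi_d)^\top$. Given a matrix solution, define
$$\kappa_{vw}=\phi(x_v)^\top A_{vw}\,\phi(x_w),\qquad \nu=1+\sum_{\{v,w\}}\kappa_{vw}+\sum_{k\perp u\mid w}(\kappa_{kw}\kappa_{wu}-\kappa_{ku}). \tag{2}$$
The last sum runs over the statements with nonempty conditioning set. This is an orthogonal expansion in the sense of Hoeffding (1948).

**Lemma 8** *For fixed $d$ and sufficiently small matrices, $\nu$ is a strictly positive density with bivariate marginals $1+\kappa_{vw}$. Moreover:*

*(i) The marginal on $\mathbf K\cup\mathbf C'\cup\mathbf L$ has the form $\nu_0+\sum_{k\in\mathbf K}\phi(x_k)^\top g_k$. Here $\nu_0$ and the $g_k$ depend only on the right side, and the $g_k$ are centered. The same holds with the sides exchanged.*

*(ii) Fix $(u,\mathbf Z)$, and let $\mathbf K_0$ be the set of controls $k$ for which $k\perp u\mid\mathbf Z$ is in the system. The marginal on $\mathbf K_0\cup\{u\}\cup\mathbf Z$ is $1$ if $\mathbf Z=\emptyset$. If $\mathbf Z=\{w\}$, it is*
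$$(1+\kappa_{wu})\Big(1+\sum_{k\in\mathbf K_0}\kappa_{kw}\Big).$$
*In particular, $\nu$ satisfies all statements of the system.*

**Proof** See Appendix A.2. ∎

### 3.2 From Turing Machines to Independence Statements

A halting computation uses a finite part of the tape. It can therefore be represented by nilpotent matrices, which become arbitrarily small after a change of basis.

**Proposition 9** *From a Turing machine $M$ one can compute a two-sided system and controls $k_0\in\mathbf K$, $\ell_0\in\mathbf L$ such that:*

*(i) If $M$ accepts, every distribution satisfying the system has $k_0\perp\ell_0$.*

*(ii) If $M$ rejects, then for some $d\ge2$ there are arbitrarily small matrix solutions with $A_{k_0\ell_0}=\operatorname{diag}(\gamma_1,\gamma_2,0,\dots,0)$ and $\gamma_1\gamma_2\ne0$.*

**Proof** See Appendix A.3. ∎

Together with Lemma 8, this already settles the implication problem.

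**Corollary 10** *In every class containing $\mathcal P_{\rm fin}$ or $\mathcal P_{\rm sm}$, conditional independence implication is undecidable. This holds even if each premise involves at most three variables and the conclusion is the independence of two variables.*

### 3.3 From Independence Statements to Two Graphs

A DAG that entails the desired statements usually entails unwanted ones too. We remove these by adding as many common causes as possible.

**Definition 11** A *frame* $\mathcal F=(\mathcal D,\mathbf C,\mathbf Y)$ consists of a DAG $\mathcal D$ on nodes $\mathbf U$, a set $\mathbf C$ of *cells* and a set $\mathbf Y$ of *proxies*. The three sets are disjoint, with union $\mathbf W$.

Each proxy $y$ has a *label* $(u_y,\mathbf Z_y)$ with $|\mathbf Z_y|\le1$ and $u_y\notin\mathbf Z_y$. The set $\mathbf E_y=\{u_y\}\cup\mathbf Z_y$ consists of cells and sources of $\mathcal D$, and contains at least one cell. Two distinct nodes of $\mathbf W$ are *linked* unless both lie in $\mathbf U$, or one is a proxy $y$ and the other lies in $\mathbf E_y$.

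The DAG $\mathcal G(\mathcal F)$ has the edges of $\mathcal D$ and the edges $w\to y$ for $w\in\mathbf Z_y$. For each linked pair $\{v,w\}$, it also has an *auxiliary source* $h_{vw}$ with children $v$ and $w$.

We associate two conditions with a frame.

- **(F1)** The marginal on $\mathbf U$ is Markov with respect to $\mathcal D$.
- **(F2)** For each label $(u,\mathbf Z)$, the set of all proxies with this label is independent of $u$ given $\mathbf Z$.

Near the uniform distribution these are the only constraints. To measure nearness, write the characters of $\Omega^{\mathbf W}$ as $\chi(x)=\exp(i\sum_vm_vx_v)$, with $|m_v|<n/2$ in the finite case. Put $|\chi|=\sum_v|m_v|$, and for $f=\sum_\chi\hat f(\chi)\chi$ put
$$\|f\|=\sum_\chi e^{|\chi|}\,|\hat f(\chi)|.$$
The real functions of finite norm form a Banach algebra, and marginalization does not increase the norm.

**Proposition 12** *(i) Every distribution that is Markov with respect to $\mathcal G(\mathcal F)$ satisfies (F1) and (F2).*

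*(ii) Given $\mathcal F$ and $\Omega$, there is $\rho>0$ with the following property. Every density $f$ on $\Omega^{\mathbf W}$ satisfying (F1), (F2) and $\|f-1\|<\rho$ is the marginal of a strictly positive density that is Markov with respect to $\mathcal G(\mathcal F)$. This density has finite state spaces if $\Omega$ is finite, and is smooth on a torus otherwise.*

**Proof** See Appendix A.4. ∎

We now construct the graphs of Theorem 6 from the system of Proposition 9. For each statement $k\perp u\mid\mathbf Z$, introduce a proxy with label $(u,\mathbf Z)$. Let $\mathbf J$ and $\mathbf J'$ be the proxies belonging to controls in $\mathbf K$ and $\mathbf L$, respectively.

Define a DAG $\mathcal D$ on $\mathbf U=\mathbf K\cup\mathbf J\cup\mathbf C'\cup\mathbf L$ as follows. Each $k\in\mathbf K$ starts a directed path through its $m_k$ proxies. Call the last node $e(k)$, so that $e(k)=k$ if $m_k=0$. The set $\mathbf C'\cup\mathbf L$ is fully connected, and every $e(k)$ is a parent of each of its nodes. Define $\mathcal D'$ on $\mathbf U'=\mathbf L\cup\mathbf J'\cup\mathbf C\cup\mathbf K$ by exchanging the sides. With two new nodes $a,b$, set
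$$\mathcal F=(\mathcal D,\mathbf C,\mathbf J'),\qquad\mathcal F'=(\mathcal D',\ \mathbf C'\cup\{b\},\ \mathbf J\cup\{a\}),$$
where $a$ has label $(b,\{\ell_0\})$. Let $\mathbf W=\mathbf U\cup\mathbf U'$, and let $\mathbf H,\mathbf H'$ be the auxiliary sources of the two frames.

- To obtain $\mathcal G$, add $a\to b$, $a\to k_0$ and $b\to k_0$ to $\mathcal G(\mathcal F)$. Then append $\mathbf H'$ as a fully connected set of children of all nodes in $\mathbf W\cup\{a,b\}$.
- To obtain $\mathcal G'$, append $\mathbf H$ to $\mathcal G(\mathcal F')$ in the same way.

A proxy replaces an exact copy of a control. One graph imposes the desired statement on the proxy. The other says that the control affects the opposite side only through the proxy.

## 4. Algorithms

On finite state spaces, one can search for a distribution witnessing compatibility by increasing the number of states and applying Tarski's procedure at each step. The search halts exactly on the compatible pairs. A computable stopping bound, or an enumeration of the incompatible pairs, would turn it into a decision procedure. Theorem 5 therefore has the following consequence.

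**Corollary 13** *For compatibility in $\mathcal P_{\rm fin}$, no computable function of the number of nodes bounds the number of states that a witness needs. The incompatible pairs are not recursively enumerable.*

Thus any effective list of checkable necessary conditions extending Proposition 2, even an infinite one, is passed by some pair that is incompatible in $\mathcal P_{\rm fin}$.

## 5. Discussion and Future Work

Replacing faithfulness by causal minimality turns an elementary comparison of two graphs into an undecidable problem. Neither positivity nor smoothness prevents this. Existing identifiability theorems are unaffected, since they need only a necessary condition. Our result shows that their graphical step has no computable complete form.

Our graphs have nodes with many parents, and we do not know whether compatibility is decidable for bounded in-degree. We also do not claim that our distributions are additive noise models. Which pairs of causally minimal graphs can carry additive noise models for one distribution is a separate question.

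## Appendix A. Proofs

### A.1 Proof of Theorem 5

Suppose compatibility in $\mathcal P$ is decidable. Given $M$, compute the graphs of Theorem 6. Then decide whether there are compatible subgraphs $\mathcal G_1$ of $\mathcal G$ and $\mathcal G_1'$ of $\mathcal G'$ such that $\mathcal G_1$ contains $a\to b$. There are finitely many pairs to check.

Let $M$ accept. A distribution that is Markov with respect to such subgraphs is Markov with respect to $\mathcal G$ and $\mathcal G'$, so $a\perp b$. Take a topological order of $\mathcal G_1$ beginning with $a,b$. Deleting $a\to b$ adds only $a\perp b$ to the ordered Markov statements. Hence $\mathcal G_1$ is not causally minimal, and the answer is no.

Let $M$ reject, and take a distribution in $\mathcal P$ from Theorem 6(ii). In each graph, choose a minimal subgraph with respect to which it is Markov. These subgraphs are compatible. The first contains $a\to b$, since otherwise $a$ and $b$ would be sources and hence independent. The answer is yes.

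This separates accepting from rejecting machines, a contradiction. ∎

### A.2 Proof of Lemma 8

Each nonconstant summand in (2) has mean zero in each of its variables. This is clear for $\kappa_{vw}$, and for the variables $x_k,x_u$ in a summand of the last sum. For $x_w$, orthonormality gives
$$\int\kappa_{kw}\kappa_{wu}\,dx_w=\phi(x_k)^\top A_{kw}A_{wu}\,\phi(x_u)=\kappa_{ku}.$$
Hence $\nu$ integrates to one, and a marginal consists of exactly those summands whose variables are all retained. Positivity holds for small matrices.

No nonzero summand contains two controls from the same side. A summand on $\mathbf K\cup\mathbf C'\cup\mathbf L$ that contains $k\in\mathbf K$ is therefore a term $\kappa_{kv}$ or belongs to a statement of $k$. In both cases it is linear in $\phi(x_k)$, which proves (i).

For $\mathbf Z=\{w\}$, the marginal in (ii) is
$$1+\kappa_{wu}+\sum_{k\in\mathbf K_0}\big(\kappa_{kw}+\kappa_{ku}+\kappa_{kw}\kappa_{wu}-\kappa_{ku}\big),$$
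which is the stated product. For $\mathbf Z=\emptyset$, all $\kappa_{ku}$ with $k\in\mathbf K_0$ vanish. ∎

### A.3 Proof of Proposition 9

**The machine.** Write configurations as words $\alpha q\beta$, where $q$ is a state and $\alpha,\beta$ are words over a tape alphabet $\Sigma$ containing an end marker $\#$. The machine is a finite list of rules
$$\sigma q\tau\ \to\ \alpha r\beta,\qquad\sigma,\tau\in\Sigma,\quad|\alpha|+|\beta|\ge2 .$$
A rule either performs a step or inserts a blank next to an end marker. There is at most one rule for each left side, and none for the halting states $\mathrm{acc}$ and $\mathrm{rej}$. Thus every configuration has at most one successor, which is at least as long. The run starts at $\#s\#$, where $s$ is the initial state.

**Operator equations.** Let $\mathbf C$ consist of a node $o$ and two nodes $\sigma_1,\sigma_2$ for each $\sigma\in\Sigma$. We draw *arcs* $o\rightsquigarrow\sigma_1\rightsquigarrow\sigma_2\rightsquigarrow o$. Arcs serve only for bookkeeping and are not edges of the final DAGs. Let $\mathbf C'$ be a primed copy of $\mathbf C$.

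Take an unknown operator $A_{vw}$ for each arc and $T_q$ for each state. Abbreviate
$$L_\sigma=A_{o\sigma_1}A_{\sigma_1\sigma_2}A_{\sigma_2o},\qquad R_\sigma=A_{o'\sigma_1'}A_{\sigma_1'\sigma_2'}A_{\sigma_2'o'},$$
and extend both multiplicatively to words. With one further unknown $T_*$, consider
$$L_\sigma T_qR_\tau=L_\alpha T_rR_\beta\ \text{ for each rule},\qquad T_*=L_\#T_sR_\#,\qquad T_{\rm acc}=0. \tag{3}$$
The operator $L_\alpha T_qR_\beta$ attached to a configuration is constant along the run. If $M$ accepts, (3) therefore implies $T_*=0$.

Build each product in (3) from its factor $T$ by multiplying one arc operator at a time. Name each partial product by a new unknown. Use the same name for the two completed sides of a rule, and $T_*$ for the completed initial product.

From now on, $q$ and $r$ index all unknowns $T$. Each has a left end $c(q)\in\mathbf C$ and a right end $c'(q)\in\mathbf C'$, given by the outer indices of its product. For states and completed products these are $o$ and $o'$. Apart from $T_{\rm acc}=0$, all equations now have one of two forms:
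$$\begin{aligned}\text{left:}\quad&T_q=A_{c(q)c(r)}\,T_r,&&c(q)\rightsquigarrow c(r),\quad c'(q)=c'(r);\\ \text{right:}\quad&T_q=T_r\,A_{c'(r)c'(q)},&&c'(r)\rightsquigarrow c'(q),\quad c(q)=c(r).\end{aligned}$$

**The system.** For each $q$, introduce controls $k_q\in\mathbf K$ and $\ell_q\in\mathbf L$, and say that they *carry* $q$. For each left equation introduce a control in $\mathbf L$, and for each right equation a control in $\mathbf K$, carrying the two unknowns of that equation. Add controls $k_0,\ell_0$, which carry nothing. The statements are:

1. $\ell\perp c(q)\mid k$ and $k\perp c'(q)\mid\ell$, whenever $k\in\mathbf K$ and $\ell\in\mathbf L$ both carry $q$;
2. $\ell\perp c(q)\mid c(r)$ for the control $\ell$ of a left equation, and $k\perp c'(q)\mid c'(r)$ for the control $k$ of a right equation;
3. $k_{\rm acc}\perp o'$;
4. $\ell_0\perp k_0\mid o$, $\quad\ell_0\perp o\mid k_*$, $\quad k_*\perp\ell_0\mid o'$.

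Add arcs $c(q)\rightsquigarrow k$ and $\ell\rightsquigarrow c'(q)$ for controls carrying $q$. Also add $k_0\rightsquigarrow o$, $o'\rightsquigarrow\ell_0$, and an arc from every left node to every right node. No pair has arcs in both directions. The three nodes of a conditional statement form a transitive triangle of arcs with the conditioning node in the middle, so they determine the statement. The other requirements of Definition 7 are visible from the list.

**Proof of (i).** Suppose a distribution satisfies the statements. If $k$ and $\ell$ carry $q$, then (1) and statements 1 give
$$P_{c(q)k}P_{kc'(q)}=P_{c(q)k}P_{k\ell}P_{\ell c'(q)}=P_{c(q)\ell}P_{\ell c'(q)}.$$
This operator depends on neither $k$ nor $\ell$. Call it $T_q$, and set $A_{vw}=P_{vw}$. For the control $\ell$ of a left equation, statement 2 gives
$$T_q=P_{c(q)\ell}P_{\ell c'(q)}=P_{c(q)c(r)}P_{c(r)\ell}P_{\ell c'(r)}=A_{c(q)c(r)}T_r.$$
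Right equations follow symmetrically, and statement 3 gives $T_{\rm acc}=0$. Thus (3) holds, and $T_*=0$. By statements 4,
$$P_{k_0\ell_0}=P_{k_0o}P_{ok_*}P_{k_*o'}P_{o'\ell_0}=P_{k_0o}T_*P_{o'\ell_0}=0 .$$

**Proof of (ii).** Let $\mathcal R$ be the set of all words $\alpha q\beta$ whose run reaches the final configuration of the rejecting computation. Their lengths are bounded by the length $N$ of that configuration. By determinism, a word with a successor belongs to $\mathcal R$ if and only if its successor does.

Index rows and columns by the words over $\Sigma$ of length at most $N$. For states $q$ and symbols $\sigma$, put
$$T_q(\alpha,\beta)=1_{\alpha q\beta\in\mathcal R},\qquad A_{o\sigma_1}(\alpha,\alpha')=1_{\alpha'=\alpha\sigma},\qquad A_{o'\sigma_1'}(\beta',\beta)=1_{\beta'=\sigma\beta}.$$
Give the other arcs within $\mathbf C$ and within $\mathbf C'$ the identity matrix $I$. The $(\alpha,\beta)$ entry of $L_{\alpha'}T_qR_{\beta'}$ then indicates whether $\alpha\alpha'q\beta'\beta\in\mathcal R$. Truncation loses nothing, since longer words are not in $\mathcal R$. Hence (3) holds, and $T_*$ has entry one at the pair of empty words. The remaining unknowns are the corresponding partial products.

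Replace each matrix by the direct sum of two copies, and number the coordinates so that the two empty words come first. With $E=\operatorname{diag}(1,1,0,\dots,0)$, we have $ET_*E=E$. For controls $k\in\mathbf K$ and $\ell\in\mathbf L$ carrying $q$, define
$$A_{c(q)k}=A_{\ell c'(q)}=I,\qquad A_{kc'(q)}=A_{c(q)\ell}=A_{k\ell}=T_q.$$
These assignments do not conflict. Two unknowns carried by $k$ have equal left ends and different right ends, and the reverse holds for $\ell$. In particular, $k$ and $\ell$ share at most one unknown. Finally, set
$$A_{k_0o}=A_{o'\ell_0}=A_{k_0\ell_0}=E,\qquad A_{o\ell_0}=A_{k_*\ell_0}=T_*E.$$
Use transposes for reversed pairs and zero for all remaining pairs. Substitution in statements 1–4 shows that this is a matrix solution.

It remains to make it small. Draw an arrow from $(v,i)$ to $(w,j)$ whenever $v\rightsquigarrow w$ and $A_{vw}(i,j)\neq0$. Every cycle of arcs lies within $\mathbf C$ or within $\mathbf C'$. Each passage around a triangle strictly increases the length of the index word in $\mathbf C$, and strictly decreases it in $\mathbf C'$. The arrows therefore form an acyclic graph.

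Let $\lambda$ be a topological numbering of this graph. For each arc, multiply $A_{vw}(i,j)$ by $\varepsilon^{\lambda(w,j)-\lambda(v,i)}$, and update the transposes. The equations are preserved, because the exponents add along transitive triangles. Every nonzero entry has a positive exponent, so all matrices tend to zero as $\varepsilon\to0$. The matrix $A_{k_0\ell_0}$ has the required form. ∎

### A.4 Proof of Proposition 12

**Proof of (i).** In the graph induced on $\mathbf U$ and its ancestors, each auxiliary source has only one child. It lies on no path between nodes of $\mathbf U$, so (F1) follows.

For (F2), the only further ancestors of the nodes involved are auxiliary sources. None of them joins a proxy with the given label to $\{u\}\cup\mathbf Z$. A path from such a proxy to $u$ must therefore use an edge $w\to y$ with $w\in\mathbf Z$, and is blocked at $w$.

**Proof of (ii).** Fix a topological order of $\mathcal D$. Consider the list consisting of its ordered Markov statements and the statements (F2). Call $\mathbf S\subseteq\mathbf W$ *split* if, for some listed statement $\mathbf A\perp\mathbf A'\mid\mathbf Z$, it lies in $\mathbf A\cup\mathbf A'\cup\mathbf Z$ and meets both $\mathbf A$ and $\mathbf A'$.

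*Step 1. If $\mathbf S\neq\emptyset$ is not split, there is a set $\mathbf B\subseteq\mathbf W$, connected through links, such that every node in the symmetric difference of $\mathbf B$ and $\mathbf S$ has a child in $\mathbf B$.*

If $\mathbf S\subseteq\mathbf U$, let $v$ be its last node. Since $\mathbf S$ is not split, its other nodes are parents of $v$. Take $\mathbf B=\{v\}$.

If $\mathbf S$ contains a cell but no proxy, that cell is linked to all other nodes of $\mathbf S$. Take $\mathbf B=\mathbf S$.

Otherwise, let $\mathbf A=\mathbf S\cap\mathbf Y\neq\emptyset$ and $\bar{\mathbf S}=\mathbf S\cup\bigcup_{y\in\mathbf A}\mathbf Z_y$. Proxies are mutually linked. Let $\mathbf B$ be the component of $\bar{\mathbf S}$ that contains $\mathbf A$. Nodes in $\mathbf B\setminus\mathbf S$ have a child in $\mathbf A$.

Suppose some $u\in\mathbf S\setminus\mathbf B$ has no child in $\mathbf A$. It is linked to no node of $\mathbf A$, so $u=u_y$, and hence $\mathbf E_y\subseteq\bar{\mathbf S}$, for all $y\in\mathbf A$. Assume there are $y\in\mathbf A$ and $v\in\bar{\mathbf S}\setminus(\mathbf A\cup\mathbf E_y)$, and take a cell $c\in\mathbf E_y$. Then $y$ is linked to $v$, $v$ is linked to $c$, and $c$ equals $u$ or is linked to it. This contradicts $u\notin\mathbf B$. Hence $\bar{\mathbf S}\setminus\mathbf A=\mathbf E_y$ for all $y\in\mathbf A$. All these proxies then have the same label, and $\mathbf S$ is split by (F2), a contradiction.

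*Step 2. Factorizing characters.* Call a character $\chi\neq1$ *free* if the set $\mathbf S$ of variables on which it depends is not split. Choose $\mathbf B_\chi$ by Step 1. We can write
$$\chi=\prod_{v\in\mathbf B_\chi}\psi_{\chi,v},$$
where $\psi_{\chi,v}$ is a character in $x_v$ and the parents of $v$ in $\mathbf W$, and depends nontrivially on $x_v$. To do so, assign the $x_v$-factor of $\chi$ to $v$ if $v\in\mathbf B_\chi$, and otherwise to a child of $v$ in $\mathbf B_\chi$. For $v\in\mathbf B_\chi\setminus\mathbf S$, assign $e^{ix_v}$ to $v$ and $e^{-ix_v}$ to such a child.

Choose a spanning tree of links on $\mathbf B_\chi$. For $\bar\chi$, which differs from $\chi$, use the same set and tree and the conjugate factors. Number the pairs $\{\chi,\bar\chi\}$ by increasing $|\chi|$, and give the members of the $j$th pair the integers $t(\chi)=j$ and $t(\bar\chi)=-j$. Then $|t(\chi)|$ grows at most polynomially in $|\chi|$.

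Let the auxiliary sources be independent and uniform on the circle. In the finite case, use a subgroup of order greater than $2\max|t(\chi)|$ instead. Order $\mathbf W$ and put
$$s_{\chi,v}=\prod_w\exp\big(\pm i\,t(\chi)h_{vw}\big).$$
The product runs over the tree neighbors of $v$, with the plus sign when $v<w$.

*Step 3. Conditional densities.* Let $\Theta$ be the Banach space of real functions of finite norm whose expansions contain only free characters. For $\theta\in\Theta$, choose $c_\chi$ with $c_\chi^{|\mathbf B_\chi|}=\hat\theta(\chi)$ and $c_{\bar\chi}=\overline{c_\chi}$. Define
$$p_v=1+\sum_{\chi:\,v\in\mathbf B_\chi}c_\chi\,s_{\chi,v}\,\psi_{\chi,v}. \tag{4}$$
For $\|\theta\|\le1$ we have $|c_\chi|\le(\|\theta\|e^{-|\chi|})^{1/|\mathbf W|}$. Thus the series converges with all derivatives, and $p_v\to1$ uniformly as $\theta\to0$. The function $p_v$ is real, depends only on $v$ and its parents in $\mathcal G(\mathcal F)$, and integrates to one over $x_v$. For small $\theta$, the product $\prod_vp_v$ is therefore a strictly positive Markov density.

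Expand this product and integrate over the auxiliary sources. The variable $h_{vw}$ occurs only in $p_v$ and $p_w$, and $t$ is injective and nonzero. If a term selects $\chi$ at $v$, it survives only if it also selects $\chi$ at every tree neighbor of $v$, and hence throughout $\mathbf B_\chi$. In that case the factors $s_{\chi,v}$ cancel. With $\theta_{\mathbf B}=\sum_{\chi:\,\mathbf B_\chi=\mathbf B}\hat\theta(\chi)\chi$, the marginal on $\mathbf W$ is
$$f_\theta=1+\theta+\sum_{r\ge2}\ \sum_{\{\mathbf B_1,\dots,\mathbf B_r\}\text{ pairwise disjoint}}\theta_{\mathbf B_1}\cdots\theta_{\mathbf B_r}. \tag{5}$$

*Step 4. Matching $f$.* The map sending $\theta$ to the free part of $f_\theta$ is a continuous polynomial map on $\Theta$. It fixes zero, and its derivative there is the identity. By the inverse function theorem, for $f$ near $1$ there is a $\theta$ such that $f_\theta$ and $f$ have the same free coefficients. Moreover, $\theta\to0$ as $f\to1$.

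Both densities satisfy all listed statements, $f_\theta$ by part (i). Write either density as $1+g$, and denote marginals by subscripts. The statement $\mathbf A\perp\mathbf A'\mid\mathbf Z$ reads
$$g_{\mathbf{AA'Z}}+g_{\mathbf Z}-g_{\mathbf{AZ}}-g_{\mathbf{A'Z}}=g_{\mathbf{AZ}}\,g_{\mathbf{A'Z}}-g_{\mathbf{AA'Z}}\,g_{\mathbf Z}.$$
If this statement splits the variables of $\chi$, the $\chi$-coefficient on the left is $\hat g(\chi)$. The difference $f-f_\theta$ contains only characters that are split by some listed statement. Subtracting the identities for the two densities and summing over the list gives
$$\|f-f_\theta\|\le C\,\big(\|f-1\|+\|f_\theta-1\|\big)\,\|f-f_\theta\|,$$
where $C$ depends only on the frame. For small $\rho$, this forces $f=f_\theta$. ∎

### A.5 Proof of Theorem 6

We use the graphs of Section 3.3.

**Proof of (i).** The appended nodes are not ancestors of any other nodes, so we may delete them. After this deletion, $a$ and $b$ lie on no path between other nodes of $\mathcal G$. A distribution that is Markov with respect to both graphs therefore satisfies (F1) and (F2) for both frames.

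Let $k\perp u\mid\mathbf Z$ be a statement of the system, with proxy $y$. Condition (F1) of one frame gives $k\perp\{u\}\cup\mathbf Z\mid y$, since $y$ blocks the only path out of $k$. Condition (F2) of the other gives $y\perp u\mid\mathbf Z$. Weak union and contraction yield $k\perp u\mid\mathbf Z$. So the whole system holds, and $k_0\perp\ell_0$ by Proposition 9(i).

In the part of $\mathcal G$ induced on $\mathbf U$ and its ancestors, the auxiliary sources have one child each. Every path from $a$ or $b$ to $\ell_0$ thus leaves $k_0$ along an outgoing edge, and
$$\{a,b\}\perp\ell_0\mid k_0. \tag{6}$$
With $k_0\perp\ell_0$, this gives $\{a,b\}\perp\ell_0$. The label of $a$ gives $a\perp b\mid\ell_0$. Hence $a\perp b$.

**Proof of (ii).** Fix $d$ as in Proposition 9(ii), and fix $\Omega$. Let $\rho$ be valid in Proposition 12(ii) for both frames.

*A density on $\mathbf W$.* Take a matrix solution and its density $\nu$. For $\eta>0$, with the notation of Lemma 8(i), define on $\Omega^{\mathbf U}$
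$$\mu=\prod_{v\to w}\big(1+\eta\,\phi(x_v)^\top\phi(x_w)\big)\cdot\Big(\nu_0+\sum_{k\in\mathbf K}\eta^{-m_k}\phi(x_{e(k)})^\top g_k\Big).$$
The product runs over the edges of the paths from $k$ to $e(k)$. Define $\mu'$ on $\Omega^{\mathbf U'}$ symmetrically. By choosing first $\eta$ and then the matrices small, we make $\nu$, $\mu$ and $\mu'$ arbitrarily close to $1$ in norm, with all factors positive.

The factors of $\mu$ are conditional densities, so $\mu$ is Markov with respect to $\mathcal D$. Integrating out the last node $w$ of a path replaces $\phi(x_w)$ by $\eta\phi(x_v)$, where $v$ is its parent. Hence $\mu$ agrees with $\nu$ on $\mathbf K\cup\mathbf C'\cup\mathbf L$.

Next, fix a label $(u,\mathbf Z)$ of proxies in $\mathbf J$. Consider the marginal of $\mu$ on $\{u\}\cup\mathbf Z$ and the paths containing these proxies. It equals the factors of these paths times the expression in Lemma 8(ii), with $\phi(x_k)$ replaced by $\eta^{-m_k}\phi(x_{e(k)})$. So these proxies are jointly independent of $u$ given $\mathbf Z$. The symmetric assertions hold for $\mu'$.

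Both densities have the marginal $\nu_{\mathbf K\cup\mathbf L}$ on $\mathbf U\cap\mathbf U'=\mathbf K\cup\mathbf L$. Therefore
$$f=\mu+\mu'-\nu_{\mathbf K\cup\mathbf L}$$
has marginals $\mu$ and $\mu'$. We can arrange that $f$ is positive and $\|f-1\|<\rho$. It satisfies (F1) and (F2) for $\mathcal F$, and all conditions of $\mathcal F'$ that do not involve $a,b$. By Proposition 12(ii), it is the marginal of a density $\prod_vp_v$ of the form (4) for $\mathcal G(\mathcal F)$.

*Adding $a$ and $b$.* Since $\phi_1^2=1+\phi_2/\sqrt2$, we have
$$\big(1+\delta\phi_1(x_a)\phi_1(z)\big)\big(1+\delta\phi_1(x_b)\phi_1(z)\big)=F_0+F_1\phi_1(z)+F_2\phi_2(z), \tag{7}$$
where
$$F_0=1+\delta^2\phi_1(x_a)\phi_1(x_b),\qquad F_1=\delta\big(\phi_1(x_a)+\phi_1(x_b)\big),\qquad F_2=(F_0-1)/\sqrt2 .$$
Put $Q=F_1\phi_1(x_{k_0})/\gamma_1+F_2\phi_2(x_{k_0})/\gamma_2$. Give $(a,b)$ the density $F_0$, and replace $p_{k_0}$ by $p_{k_0}+Q/F_0$. For small $\delta>0$, this defines a strictly positive density $q$ on $\mathbf W\cup\{a,b\}\cup\mathbf H$. It is Markov with respect to $\mathcal G$ without $\mathbf H'$, and it has $a\not\perp b$.

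The function $Q$ integrates to zero over $(x_a,x_b)$, so the marginal on $\mathbf W$ remains $f$. The triple $(a,b,k_0)$ has density $F_0+Q$. The pair $(k_0,\ell_0)$ has density $1+\sum_{j=1}^2\gamma_j\phi_j(x_{k_0})\phi_j(x_{\ell_0})$. By the $d$-separation (6) and orthonormality, $(a,b,\ell_0)$ has density (7) with $z=x_{\ell_0}$. Thus $a\perp b\mid\ell_0$, and the marginal $f^+$ of $q$ on $\mathbf W\cup\{a,b\}$ satisfies (F1) and (F2) for $\mathcal F'$.

Moreover, $f^+=F_0f+Q\tilde f$, where $\tilde f$ is the integral of $\prod_{v\neq k_0}p_v$ over $\mathbf H$. This integral is (5) restricted to sets $\mathbf B$ that avoid $k_0$. It has finite norm and does not depend on $\delta$. Hence $\|f^+-1\|<\rho$ for small $\delta$. Proposition 12(ii) extends $f^+$ to a strictly positive density $q'$ that is Markov with respect to $\mathcal G(\mathcal F')$.

*Joining the extensions.* The density $qq'/f^+$ is strictly positive, and it is smooth when $\Omega$ is the circle. It is the product of $q$ and a conditional density of $\mathbf H'$ given $\mathbf W\cup\{a,b\}$, so it factorizes along $\mathcal G$. Symmetrically, it factorizes along $\mathcal G'$. Its marginal on $(a,b)$ is $F_0$, so $a\not\perp b$. The two choices of $\Omega$ give the required members of $\mathcal P_{\rm fin}$ and $\mathcal P_{\rm sm}$. ∎
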